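# On the probability that an extreme sample eigenvalue falls inside the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real Gaussian data with an arbitrary covariance matrix, we estimate the probability that the largest sample eigenvalue lies below a given level, and the probability that the smallest lies above it. More generally, we treat the largest eigenvalue of the ratio of two sample covariance matrices. In each case we find an explicit quantity $I$ such that $I\le-\log\mathbb P\le I+C\sqrt I+C$, where $C$ is an absolute constant. No condition is imposed on the spectrum, and the order $\sqrt I$ of the error is optimal.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and let
$$S=\frac1n\sum_{i=1}^nX_iX_i^t .$$
Write $l_1\ge\dots\ge l_p$ for the eigenvalues of $S$ and $\lambda_1\ge\dots\ge\lambda_p>0$ for those of $\Sigma$. Hayou [8] gave conditions under which $l_1>\lambda_1$ and $l_p<\lambda_p$ with probability tending to 1. His tool was the pair of inequalities of Muirhead [14],
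$$\mathbb P(l_1\le x)\le\prod_j\mathbb P\Big(\chi_n^2\le\frac{nx}{\lambda_j}\Big),\qquad \mathbb P(l_p\ge x)\le\prod_j\mathbb P\Big(\chi_n^2\ge\frac{nx}{\lambda_j}\Big).\tag{1}$$
He observed that their quality is hard to assess, because the exact law involves a hypergeometric function of a matrix, and that progress depends on finding better inequalities.

For scalar $\Sigma$ the eigenvalues form a Coulomb gas, and these tails are well understood. Large deviation rates are computed in [17, 11, 18], and finite-sample bounds are proved in [12, 2]. For general $\Sigma$, Maillard [13] and Husson and McKenna [9] found the rate of the opposite tail $\mathbb P(l_1\ge x)$. That tail has speed $n$, and their rate function is infinite inside the bulk. At speed $n^2$, Guionnet and Zeitouni [7] describe deviations of the spectral measure by an implicit variational problem. Emrah and Janjigian [6] give left-tail estimates for a growth model related to complex Wishart matrices. For real data with general $\Sigma$, we have found in the literature neither an explicit rate nor finite-sample bounds that match to leading order.

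We obtain both, in the more general setting of Roy's largest root, the largest eigenvalue of $S_1S_2^{-1}$ for two independent samples with arbitrary covariance matrices. Theorem II states that
$$\exp\big(-I-C\sqrt I-C\big)\le\mathbb P(\text{largest root}\le x)\le\exp(-I).\tag{2}$$
Here $I$ is an elementary function of one complex number, which solves two real equations. Letting either sample size tend to infinity gives the sharp forms of both inequalities in (1). The same estimate covers the Tracy–Widom tail, spiked models, deviations of speed $n^2$ and small balls.

The proof applies the maximum principle to one of Muirhead's differential equations. Solving such equations formally for large $p$ by a square-root ansatz is an idea of Brézin and Gross [4]. Chekhov and Palamarchuk [5] carried it out, without error bounds, for the complex analogue of the one-sample integral, and our $I$ has the same form as their solution. The comparison near the spectral edge is modelled on the Riccati diffusion of [16] and the boundary value problem of [3]. The main new step is to give the extreme population eigenvalue a fractional multiplicity, which turns the formal solution into rigorous upper and lower bounds.

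Section 2 recalls the exact law and defines $I$. Section 3 proves (2), and Section 4 treats a single sample. Sections 5 and 6 give consequences and show that the error term is optimal. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to positive absolute factors.

## 2 Wishart matrices and the law of the largest root

Let $n_1S_1\sim W_p(n_1,\Sigma_1)$ and $n_2S_2\sim W_p(n_2,\Sigma_2)$ be independent, with $n_1\ge1$, $n_2>p$ and $\Sigma_1,\Sigma_2$ positive definite. In Sections 2 and 3, $l_1$ is the largest eigenvalue of $S_1S_2^{-1}$, and $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. For $x>0$, put
$$z_j=\frac{n_1x}{n_1x+n_2\lambda_j},\qquad Y=\operatorname{diag}\Big(\frac{z_j}{1-z_j}\Big),\qquad F(z)=\mathbb P(l_1\le x).$$

### 2.1 The distribution function

Let $Z$ be an $n_1\times p$ standard Gaussian matrix, independent of $B\sim W_p(n_2,\mathrm{Id})$. Then $F=\mathbb P(ZY^{-1/2}B^{-1}Y^{-1/2}Z^t\le\mathrm{Id})$. By rotation invariance of $Z$, the middle matrix can be replaced by $B^{-1/2}Y^{-1}B^{-1/2}$, which has the same eigenvalues. Hence
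$$F(z)=\mathbb P\big(\|XY^{-1/2}\|_{\rm op}\le1\big),\tag{3}$$
where $X=ZB^{-1/2}$ has density proportional to $\det(\mathrm{Id}+X^tX)^{-(n_1+n_2)/2}$.

Thus $F$ is symmetric, nondecreasing in each variable and analytic on $(0,1)^p$. It extends continuously to $(0,1]^p$, with $F(1,\dots,1)=1$. A principal submatrix of $B^{-1}$ is again inverse Wishart, which gives the following rule.

**Deletion rule.** A coordinate $z_j=1$ may be removed if $(n_2,p)$ is replaced by $(n_2-1,p-1)$.

Euler's integral and Euler's transformation [15, Theorems 7.4.2 and 7.4.3] turn (3) into
$$F(z)=\text{const}\cdot\prod_jz_j^{n_1/2}\ {}_2F_1\Big(\frac{n_1}2,\frac{p+1-n_2}2;\frac{n_1+p+1}2;\operatorname{diag}(z)\Big).\tag{4}$$
For $n_1<p$ one gets the same zonal series by integrating over the $n_1\times n_1$ Gram matrix and using $C_\kappa(\mathrm{Id}_{n_1})/C_\kappa(\mathrm{Id}_p)=(n_1/2)_\kappa/(p/2)_\kappa$.

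We need the crude bounds
$$\prod_jz_j^{n_1/2}\le F(z)\le C_{n_1,n_2,p}\prod_jz_j^{n_1/2}.\tag{5}$$
The first is an equality when $n_2=p+1$, by (4), and $F$ increases with $n_2$. For the second, raise every $z_j>1/2$ to 1, delete it, and bound the density of $X$ by a constant.

**Theorem I (Muirhead [15, Theorem 7.5.5]).** *The function $f={}_2F_1(\alpha,\beta;\gamma;\operatorname{diag}(z))$ satisfies*
$$z_1(1-z_1)f_{11}+\Big[\gamma-\tfrac{p-1}2-\big(\alpha+\beta+1-\tfrac{p-1}2\big)z_1\Big]f_1+\frac12\sum_{k=2}^p\frac{z_1(1-z_1)f_1-z_k(1-z_k)f_k}{z_1-z_k}=\alpha\beta f,$$
*where subscripts on $f$ denote partial derivatives.*

Introduce weights $m_1=m$ and $m_2=\dots=m_p=1$, and set
$$D_m(s)=(n_1+n_2)s-n_1-\sum_{j=1}^pm_j\frac{s(1-s)}{z_j-s},\qquad\nabla_j=z_j(1-z_j)\frac\partial{\partial z_j}.\tag{6}$$
When (4) is substituted in Theorem I, the terms without derivatives cancel. Wherever $z_1$ differs from the other coordinates, we obtain
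$$\mathcal LF=0,\qquad\mathcal L=2\nabla_1^2+D_0(z_1)\nabla_1+\sum_{k=2}^p\frac{z_1(1-z_1)}{z_k-z_1}\nabla_k.\tag{7}$$

### 2.2 The rate function

The result uses only $m=1$, but the proof needs all $m\in[1/2,2)$. For these values $\sum_{j=1}^pm_j<n_2$. Put $M=n_1+n_2-\sum_{j=1}^pm_j$ and
$$\Omega_m=\{z\in[0,1]^p:\ D_m(s)<0\text{ for all }0<s<\min_jz_j\}.$$
This set grows with $m$ and is stable under decreasing the coordinates. It avoids a neighbourhood of $(1,\dots,1)$.

For $\zeta=\xi+i\eta$ with $\eta>0$, define
$$t(s)=\frac{|\zeta-s|+\xi-s}\eta,\qquad t_j=t(z_j)\ \ (1\le j\le p),\qquad t_0=-\frac1{t(0)},\qquad t_{p+1}=t(1).\tag{8}$$
Give the two extra indices the weights $m_0=-n_1$ and $m_{p+1}=-n_2$.

**Definition.** For $z\in\Omega_m\cap(0,1]^p$, let $\zeta$ be the solution in the upper half-plane of
$$\frac{n_1}{|\zeta|}+\sum_{j=1}^p\frac{m_j(1-z_j)}{|\zeta-z_j|}=M,\qquad\frac{n_2}{|\zeta-1|}-\sum_{j=1}^p\frac{m_jz_j}{|\zeta-z_j|}=M,\tag{9}$$
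and put
$$I_m(z)=\frac14\sum_{j,k=0}^{p+1}m_jm_k\log(1+t_jt_k).\tag{10}$$
For $z\notin\Omega_m$, put $I_m(z)=0$. Finally, let $I=I_1$.

Lemma 2 shows that $\zeta$ exists and is unique. The objects $D_m$, $\zeta$ and $I_m$ all obey the deletion rule.

## 3 The lower tail of the largest root

We compare $F$ with $\exp(-LI_m)$. Lemmas 1 to 4 show that this function is a supersolution of (7) for suitable $m>1$. For suitable $m<1$ it is a subsolution, except near the boundary of $\Omega_m$. Lemmas 5 and 6 bound $F$ from below near that boundary.

Let $h=\eta/2$, $a=-t_0$ and $b=t_{p+1}$, so that $0<b\le t_j\le1/a$ for $1\le j\le p$. Put
$$\kappa=(a+b)(1-ab),\qquad P(t)=(t+a)(t-b),\qquad Q(t)=(1-at)(1+bt).$$
The equation $s=\xi+h(1/t-t)$ has the two roots $t=t(s)$ and $-1/t$. It follows that $h=ab/\kappa$ and, with a dot denoting $s(1-s)\,d/ds$,
$$\begin{gathered}s=\frac{h(t+a)(1-at)}{at},\qquad1-s=\frac{h(t-b)(1+bt)}{bt},\qquad s(1-s)=\frac{hPQ}{\kappa t^2},\\ z_j-s=\frac{h(t-t_j)(1+tt_j)}{tt_j},\qquad\dot t=-\frac{PQ}{\kappa(1+t^2)}.\end{gathered}\tag{11}$$

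Set $z_0=0$, $z_{p+1}=1$ and $r_k=h(t_k+1/t_k)$. Thus $r_0=-|\zeta|$, and $r_k=|\zeta-z_k|$ otherwise. Let $\gamma_k=m_kt_k/(1+t_k^2)$. Then (9) is equivalent to
$$\Gamma_0:=\sum_{k=0}^{p+1}\gamma_k=\frac\eta2\sum_{k=0}^{p+1}\frac{m_k}{r_k}=0,\qquad\Gamma_1:=\sum_{k=0}^{p+1}\gamma_kt_k=\frac12\sum_{k=0}^{p+1}m_k\Big(1-\frac{z_k-\xi}{r_k}\Big)=0.\tag{12}$$

Unmarked sums over $j$ run from 1 to $p$. Define
$$\nu_j=\gamma_jP(t_j)\ge0,\qquad V(t)=\sum_j\frac{\nu_j}{1+tt_j},\qquad\Phi(t)=\sum_{k=0}^{p+1}m_k\log(1+tt_k).$$
With $t=t(s)$, define also
$$u(s)=\frac{P(t)V(t)}\kappa,\qquad u^*(s)=\frac{Q(t)}{\kappa t}\sum_j\frac{\nu_j}{t-t_j},\qquad u_j=u(z_j).$$
The function $u^*$ is obtained from $u$ by the substitution $t\mapsto-1/t$.

**Lemma 1.** *If $\zeta$ solves (9), then*
$$n_1=\frac{1+a^2}{a(a+b)}\sum_j\gamma_j(t_j-b),\qquad n_2=\frac{1+b^2}{b(a+b)}\sum_j\gamma_j(t_j+a),\tag{13}$$
$$\Phi'(t)=\frac{(1+t^2)V(t)}{Q(t)},\qquad u=-\Phi'(t)\,\dot t.\tag{14}$$
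*If moreover $z\in(0,1)^p$, then*
$$u+u^*=-D_m,\qquad uu^*=s(1-s)\sum_j\frac{m_ju_j}{z_j-s}.\tag{15}$$

*Proof.* By (12), the signed measure $\sum_k\gamma_k\delta_{t_k}$ annihilates affine functions. The functions $v-b$ and $v+a$ give (13). Next, $\Phi'(t)$ is the integral of $v\mapsto(1+v^2)/(1+tv)$ against this measure. That function differs from $(1+t^2)P(v)/(Q(t)(1+tv))$ by an affine function, which proves (14).

The functions $u+u^*$ and $uu^*$ are rational in $t$ and invariant under $t\mapsto-1/t$, so they are rational in $s$. By (11), the polar part of $u+u^*$ is $\sum_jm_jz_j(1-z_j)/(z_j-s)$, and its growth is at most linear. By (13) it equals $n_1$ at $s=0$ and $-n_2$ at $s=1$. These properties identify it with $-D_m$.

The function $uu^*/(s(1-s))=V(t)V(-1/t)/(h\kappa)$ vanishes at infinity and has poles only at the $z_j$. Its residues give the last identity. ∎

**Lemma 2.** *For $z\in[0,1]^p$, the system (9) is solvable if and only if $z\in\Omega_m$. The solution is unique and smooth in $(z,m)$. The function $I_m+\frac{n_1}2\sum_jm_j\log z_j$ extends continuously to $[0,1]^p$. If $z\in\Omega_m$ tends to a point outside $\Omega_m$, then every $u_j$ tends to 0.*

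*Proof.* Suppose that a solution exists. If $\min z_j=0$, then $z\in\Omega_m$ trivially. Otherwise, by (13), not all coordinates equal 1. Delete those that do. Both $u$ and $u^*$ are positive on $(0,\min z_j)$, so $z\in\Omega_m$ by (15).

At a solution, the Jacobian of $(2\Gamma_1,2\Gamma_0)$ in $(\xi,\eta)$ is
$$\begin{pmatrix}J_1&J_2\\J_2&-J_1\end{pmatrix},\qquad J_1=\eta^2\sum_{k=0}^{p+1}\frac{m_k}{r_k^3},\qquad J_2=\eta\sum_{k=0}^{p+1}\frac{m_k(z_k-\xi)}{r_k^3}.$$
If it were singular, we would have $\sum_km_k(1-z_k)/r_k^3=0$. But the term $k=0$ is positive and the others are nonnegative. So every solution is nondegenerate.

Now consider solutions along a sequence $z\to z'$. The first equation in (9) keeps $\zeta$ bounded, away from 0, and away from each $z'_j<1$. Suppose that $\zeta$ tends to a real number $\xi$.

If $\xi<0$, then $\Gamma_1\to-n_1$, which is impossible. So $\xi>0$ and $a\to0$. Along a subsequence, $t_k^2/(1+t_k^2)\to\sigma_k$, and (12) gives
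$$\sum_jm_j\sigma_j=n_2\sigma_{p+1},\qquad\sum_jm_j\sqrt{\sigma_j(1-\sigma_j)}=n_2\sqrt{\sigma_{p+1}(1-\sigma_{p+1})}.$$
The Cauchy–Schwarz inequality yields $\sigma_{p+1}(n_2-\sum_jm_j)\le0$. Hence all $t_k\to0$, and $\xi\le\min z_j'$. Either $z'=(1,\dots,1)$, or $\xi<\min z'_j$ and the equation $\sum_km_k/r_k=0$ becomes $D_m(\xi)=0$. In both cases $z'\notin\Omega_m$.

By the implicit function theorem, the number of solutions is therefore finite and locally constant on the connected set $\Omega_m$. At $z=0$ the system reads
$$|\zeta|=\Big(n_1+\sum_jm_j\Big)\Big/M,\qquad|\zeta-1|=n_2/M.$$
These two circles meet exactly once in the upper half-plane. This proves existence, uniqueness and smoothness.

If $z\to z'\notin\Omega_m$, every limit of $\zeta$ is real. Then all $t_k\to0$, so $I_m\to0$. Also $u_j=z_j(1-z_j)t_j\Phi'(t_j)/r_j\to0$, because $(1-z_j)/r_j\le M/m_j$.

Finally, the only singular terms of (10) are those containing $1+t_0t_j$ with $1\le j\le p$. By (11), this factor is $z_j$ times a smooth positive function. ∎

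When $z\in\Omega_m\cap(0,1)^p$ and $z_1<z_k$ for all $k\ge2$, we call $z$ *regular* and put
$$\omega=-\frac{\dot u(z_1)}{u_1},\qquad d=\frac{|\dot t(z_1)|}{1+t_1^2},\qquad T=\sum_{k=2}^p\frac{z_1(1-z_1)}{z_k-z_1}u_k\ge0.$$

**Lemma 3.** *$I_m$ is nonnegative and nondecreasing in $m$. On $\Omega_m\cap(0,1)^p$,*
$$\nabla_jI_m=-\tfrac12m_ju_j,\qquad\nabla_ku_j=\delta_{jk}\dot u(z_j)-m_k\frac{\dot t(z_j)\dot t(z_k)}{(1+t_jt_k)^2}.\tag{16}$$
*Both $u_j$ and $u_j/(1-z_j)$ decrease in every coordinate. At a regular point, $\omega>0$, and $G=\exp(-LI_m)$ satisfies*
$$\frac2{Lm}\frac{\mathcal LG}G=(Lm-1)u_1^2+\Big(\frac1m-1\Big)T-(2-m)\omega u_1-2md^2.\tag{17}$$

*Proof.* Regard (10) as a function of independent variables $z,m,\xi,h$. We have
$$h\,\partial_\xi t_k=\frac{t_k^2}{1+t_k^2},\qquad h\,\partial_ht_k=\frac{t_k(1-t_k^2)}{1+t_k^2}.$$
Differentiating and symmetrizing in the two indices gives
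$$2h\,\partial_\xi I_m=\sum_{j,k=0}^{p+1}\gamma_j\gamma_k\frac{t_j+t_k}2=\Gamma_0\Gamma_1,\qquad2h\,\partial_hI_m=\sum_{j,k=0}^{p+1}\gamma_j\gamma_k(1-t_jt_k)=\Gamma_0^2-\Gamma_1^2.$$
Both expressions vanish to second order at a solution. So first and second derivatives of $I_m$ can be computed with $\zeta$ frozen. (A similar fact is noted in [5].)

With (14), this gives (16) and $\partial_mI_m=\frac12\Phi(t_1)>0$. Since $I_m$ decreases in $z$ and vanishes outside $\Omega_m$, it is nonnegative.

Because $at_j<1$, the function
$$\frac{u(s)}{1-s}=\frac t{a(1+bt)}\sum_j\nu_j\frac{t+a}{1+tt_j}\tag{18}$$
increases with $t$, so it decreases with $s$. The same then holds for $u$. Together with (16), this proves the monotonicity claims and $\omega>0$.

By (15), $u^2+D_mu+uu^*=0$. Letting $s\to z_1$ gives
$$u_1^2+D_0(z_1)u_1+T=m\omega u_1.$$
By (16),
$$2\mathcal LG/G=-2Lm(\omega u_1+md^2)+L^2m^2u_1^2+LmD_0(z_1)u_1+LT.$$
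Eliminating $D_0(z_1)$ proves (17). ∎

**Lemma 4.** *Let $m\le1$ and let $z$ be regular. Put $A=(1+t_1^2)V(t_1)$ and $N=A^2/Q(t_1)$. Then $\sum_j\nu_j\le A$, $I_m\le N$ and $d^2\le u_1^2/N$. Moreover, at least one of the following holds:*
$$\omega\le u_1\max\Big(\frac2{\sqrt N},\frac4N\Big),\qquad\omega^2\le\frac{56\,T}N.\tag{19}$$

*Proof.* Since $t_j\le t_1$, we have $\sum_j\nu_j\le A$.

To bound $I_m$, we exhibit a nearby point outside $\Omega_m$. Put
$$e_j=1-at_j+b(t_j+a),\qquad\tilde z_j=\frac{b(t_j+a)(1+bt_j)}{(a+b)t_je_j},\qquad\tilde s=\frac b{a+b}.$$
Direct calculation gives
$$\frac{m_j}{\tilde z_j-\tilde s}=\frac{a+b}{ab}\gamma_je_j,\qquad1-\tilde z_j=\frac{a(t_j-b)(1-at_j)}{(a+b)t_je_j}>0,\qquad\frac{\tilde z_j}{z_j}=\frac{1+bt_j}{e_j}\cdot\frac{1-ab}{1-at_j}.$$
By (13), $\sum_jm_j/(\tilde z_j-\tilde s)=n_2/(1-\tilde s)-n_1/\tilde s$. Hence $\tilde z\notin\Omega_m$.

The first factor of $\tilde z_j/z_j$ arises from the second by adding $b(t_j+a)$ to its numerator and denominator. It therefore lies between 1 and the second factor, and
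$$0\le\log\frac{\tilde z_j}{z_j}\le\frac{2a(t_j-b)}{1-at_j}.$$
Move from $z$ towards $\tilde z$, linearly in $\log z$, until leaving $\Omega_m$. Lemma 3 and (18) give
$$I_m(z)\le\frac12\sum_j\frac{m_ju_j}{1-z_j}\log\frac{\tilde z_j}{z_j}\le\sum_j\frac{\nu_j}{Q(t_j)}(1+t_j^2)V(t_j).$$
The convex function $(1+t^2)V(t)$ is at most $A$ at $t=0$ and at $t=t_1$, hence at each $t_j$. Also $1-at_j\ge1-at_1$, and
$$(1+bt_j)(1+t_1^2)-(1+bt_1)(1+t_1t_j)=(t_1-b)(t_1-t_j)\ge0.$$
Thus $\sum_j\nu_j/Q(t_j)\le A/Q(t_1)$, and $I_m\le N$.

For the remaining claims, evaluate $P$ and $Q$ at $t_1$. Using $\partial_t\log u\le2/(t-b)$, we have
$$u_1=\frac{PA}{\kappa(1+t_1^2)},\qquad d=\frac{PQ}{\kappa(1+t_1^2)^2},\qquad\omega\le\frac{2(t_1+a)Q}{\kappa(1+t_1^2)}=\frac{2Q\,u_1}{(t_1-b)A}.$$
Since $Q\le1+t_1^2$, we get $d^2\le u_1^2/N$. For (19) there are three cases.

- If $(t_1-b)^2\ge1+bt_1$, then $t_1-b\ge\sqrt Q$, and $\omega\le2u_1/\sqrt N$.
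- If $\nu_1\ge A/2$, then $t_1-b\ge\nu_1\ge A/2$, because $t_1(t_1+a)\le1+t_1^2$. So $\omega\le4u_1/N$.
- Otherwise $1+t_1^2\le7(1+b^2)$ and $A-\nu_1\ge A/2$. By (11),
$$T=\frac{PQ}{\kappa^2t_1}\sum_{k=2}^p\frac{\nu_k(1+t_k^2)V(t_k)}{(t_1-t_k)(1+t_1t_k)}\ge\frac{(t_1+a)Q(1+b^2)}{\kappa^2t_1}\cdot\frac{A(A-\nu_1)}{(1+t_1^2)^2}.$$
Hence $\omega^2/T\le8t_1(t_1+a)/((1+b^2)N)\le56/N$. ∎

For $0<s<z_j$, write
$$v_j=\frac{s(1-s)}{z_j-s},\qquad f_j=\frac{s(1-s)z_j(1-z_j)}{(z_j-s)^2}=f(v_j),\qquad f(v)=(v-s)(v+1-s).$$
Both $v_j$ and $f_j$ decrease with $z_j$.

**Lemma 5.** *For every $K\ge1$ there is $c_K>0$ with the following property. Let $0<s<z_1^*=\min z_j^*$, with $z^*\in(0,1)^p$, and let $0<\rho\le K$. Suppose that at $z^*$,*
$$\rho v_1\le K,\qquad K^{-1}\le\rho^3\sum_jv_jf_j\le K,\qquad\rho D_{1/2}(s)\ge-K,\qquad D_{1/2}'(s)\ge0,\qquad\rho s\le c_K.$$
*Then $F(z^*)\ge c_K$.*

*Proof.* We construct a subsolution on the compact set
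$$\mathcal K=\{z\in[s,1]^p:\ z_k\ge\max(z_1,z_k^*)\text{ for }k\ge2\}.$$
Stars mark values at $z^*$.

*Step 1: reduction to two variables.* On $\mathcal K$ define
$$w=\frac1\rho\log\frac{z_1(1-s)}{s(1-z_1)}\in[0,\infty],\qquad\Delta=\rho D_0(s).$$
The variable $\Delta$ does not depend on $z_1$, and $\nabla_k\Delta=\rho f_k\ge0$ for $k\ge2$. So $\Delta\ge-K$. Define also
$$g=\rho^2s(1-s)D_0'(s)=\text{const}-\rho^2\sum_{k\ge2}f_k,\qquad\theta=\rho^3\sum_{k\ge2}\frac{z_1(1-z_1)}{z_k-z_1}f_k,$$
$$\varphi=\frac{z_1-s}{\rho s(1-s)}=\frac{e^{\rho w}-1}{\rho\,(1+s(e^{\rho w}-1))},\qquad E=\frac{4\sinh^2(\rho w/2)}{\rho^2}\le w^2e^{Kw}.$$
The function $D_0(z_1)$ is affine in $z_1$, apart from the terms $-z_k(1-z_k)/(z_k-z_1)$. Expanding these about $s$ with their exact remainders gives $\rho D_0(z_1)=\Delta+g\varphi-\theta E$. So for a smooth function $G(w,\Delta)$,
$$\rho^2\mathcal LG=2G_{ww}+(\Delta+g\varphi-\theta E)G_w+\theta G_\Delta.\tag{20}$$

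*Step 2: the coefficients.* The hypothesis $D'_{1/2}(s)\ge0$ gives $g\ge g^*\ge\rho^2f_1^*/2$. Also $\theta\ge\rho^3\sum_{k\ge2}v_kf_k$. Since $(vf)'\le2vf'$ for $v\ge s$, the quantity $\rho^3\sum_{k\ge2}v_kf_k+2\rho v_1^*g$ increases with each $z_k$. At $z^*$ it is at least $1/K$. Hence
$$\theta\ge\frac1{2K}\qquad\text{or}\qquad g\ge\frac1{4K^2}.\tag{21}$$

Let $w_0=K^{-1}\log(3/2)$. If $w\le w_0$, then $\varphi\le1/(2K)$, so $z_1-s\le(z_1^*-s)/2$. In particular $w^*>w_0$. For $w\le w_0$ we also have $z_1(1-z_1)\le\frac32s(1-s)$, and so $\theta\le3K$. Thus
$$\theta E\le1\qquad\text{for }w\le w_0.\tag{22}$$

Put
$$\pi(w,\Delta)=\min\Big\{\frac w{8K^2},\ (2K+4-\Delta)_+\Big\}\le3K+4.$$
We have $\varphi\ge\frac12\min(w,1/(\rho s))$. If $c_K$ is small enough, the second alternative in (21) therefore implies $g\varphi\ge\pi$. In both alternatives,
$$\pi\le g\varphi+2K\theta\pi.\tag{23}$$

*Step 3: the subsolution.* Let $\beta=\Delta-2+\pi$. Let $\chi(\cdot,\Delta)$ be the distribution function on $[0,\infty)$ whose density is proportional to $\exp(-\frac12\int_0^w\beta)$. Then $2\chi_{ww}=-\beta\chi_w$. Since $\beta$ is nondecreasing in $\Delta$, so is $\chi$.

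There is a constant $C_K$ such that, for all $w>0$ and $\Delta\ge-K$,
$$\big(2K\pi+w^2e^{Kw}\mathbf 1_{w>w_0}\big)\frac{\chi_w}\chi<r(\Delta):=C_Ke^{-w_0\Delta/4}.\tag{24}$$
Indeed, for $\Delta\le2K+4$ we have $\pi\le w$, while $\chi_w/\chi$ is $O_K(1/w)$ near 0 and $O_K(e^{-(K+1)w})$ at infinity. For larger $\Delta$ we have $\pi=0$ and $\chi=1-e^{-(\Delta-2)w/2}$.

Set $G=\chi(w,\Delta)\exp(-\int_\Delta^\infty r)$. We claim that $G\le F$ on $\mathcal K$. Otherwise $G-F$ has a positive maximum. There $s<z_1<1$, because $G=0$ when $z_1=s$ and $F=1$ when $z_1=1$. Delete the coordinates equal to 1.

We use only variations that do not decrease $\Delta$. So we may freeze the second argument of $\chi$, which can only lower $G$ along these variations. Then $G_\Delta=rG$.

Suppose that $z_1=z_k$ for some $k\ge2$. Then $w>w_0$ and $f_k=1/(\rho^2E)$. In the admissible direction $\nabla_k-\nabla_1$, the derivative of $F$ is zero by symmetry. That of $\log G$ is $(r-E\chi_w/\chi)/(\rho E)$, which is positive by (24). This contradicts maximality.

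So $z_1<z_k$ for all $k\ge2$. At the maximum, $\nabla_1(G-F)=0$, $\nabla_1^2(G-F)\le0$ and $\nabla_k(G-F)\le0$. Hence $\mathcal LG\le\mathcal LF=0$. But (20) and (22)–(24) give
$$\rho^2\frac{\mathcal LG}G=(2+g\varphi-\pi-\theta E)\frac{\chi_w}\chi+\theta r\ge\frac{\chi_w}\chi>0.$$
This proves the claim. Therefore $F(z^*)\ge\chi(w_0,-K)\exp(-\int_{-K}^\infty r)$, a positive number depending only on $K$. ∎

**Lemma 6.** *There is an absolute $\delta>0$ such that $-\log F(z)\le C$ whenever $m=1/2$, $z$ is regular and $N\le\delta$.*

*Proof.* Write $\sum_j\nu_j=\varepsilon^3$. From (13),
$$1\le n_1\le\frac{(1+a^2)\varepsilon^3}{a(a+b)^2},\qquad1\le n_2-\sum_jm_j=\sum_j\gamma_j\frac{(t_j-b)\big(t_j(1-ab)+a+b\big)}{t_jb(a+b)}\le\frac{2\varepsilon^3}{b^3}.\tag{25}$$
If $t_1\le2b$, this gives $t_1^3\le16\varepsilon^3$. Otherwise $\nu_1\ge t_1^3/(4(1+t_1^2))$. In both cases,
$$\frac{t_1^3}{1+t_1^2}\le16\varepsilon^3\le16A\le16\sqrt{\delta(1+t_1^2)}.$$
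For small $\delta$, it follows that $\varepsilon\le C\delta^{1/6}$ and that $a$, $b$ and all $t_j$ are at most $C\varepsilon$.

Choose $s\in(0,z_1)$ with $t(s)=2$. By (15), near $t=2$,
$$-D_{1/2}=u+u^*=\frac{\varepsilon^3}\kappa\big(t^2+t^{-2}+O(\varepsilon)\big),$$
and the error is also $O(\varepsilon)$ after differentiation in $t$. Since $t$ decreases with $s$, we get $D'_{1/2}(s)>0$.

By (11), $s\asymp b/\kappa$, $v_j\asymp t_j/\kappa$ and $f_j\asymp P(t_j)/\kappa^2$. With $\rho=\kappa/\varepsilon$, this yields
$$\rho\le C,\qquad\rho v_1\le C,\qquad\rho^3\sum_jv_jf_j\asymp1,\qquad\rho|D_{1/2}(s)|\le C,\qquad\rho s\asymp b/\varepsilon.$$
So Lemma 5 applies with an absolute $K$, unless $b/\varepsilon$ exceeds a positive absolute constant.

In that remaining case, (11) gives $(1-z_j)/z_j\le Ca\nu_j/b^4$. Then (5) and (25) give
$$-\log F\le\frac{n_1}2\sum_j\frac{1-z_j}{z_j}\le C(\varepsilon/b)^6\le C.\qquad∎$$

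We can now prove the main theorem.

**Theorem II (main result).** *There is an absolute constant $C$ such that, for all $p\ge1$, $n_1\ge1$ and $n_2>p$, all positive definite $\Sigma_1,\Sigma_2$, and all $x>0$,*
$$I\ \le\ -\log\mathbb P(l_1\le x)\ \le\ I+C\sqrt I+C.$$

*Proof.* We work on the set $\mathcal C=\{z\in(0,1]^p:z_1=\min z_j\}$ with the continuous function $U=\log F+LI_m$. By (5) and Lemma 2, for fixed parameters,
$$U=\frac{n_1}2\sum_j(1-Lm_j)\log z_j+O(1).\tag{26}$$
At a point of $\Omega_m$ where $z_1=z_k<1$, the symmetry of $F$ and (16) give
$$(\nabla_k-\nabla_1)U=\tfrac12L(m-1)u_1.\tag{27}$$
This direction points into $\mathcal C$. At each extremum below, we first delete the coordinates equal to 1.

*Step 1: the upper bound on $F$.* Take $1<m<2$ and $L=m^{-2}$. By (26), $U$ attains its maximum. Suppose that the maximum is positive. Then it lies in $\Omega_m$, and by (27) it is a regular point.

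There $F/G$ has a local maximum, where $G=e^{-LI_m}$. So $\mathcal LG/G\ge\mathcal LF/F=0$. But the right side of (17) is negative, a contradiction. Thus $-\log F\ge I_m/m^2\ge I/m^2$, and we let $m\downarrow1$.

*Step 2: the location of a minimum.* Take $1/2\le m<1$ and $L\ge m^{-2}$. Put $\alpha=Lm-1$ and $\alpha'=1/m-1$, so that $0<\alpha'\le\min(\alpha,1)$. By (26), $U$ attains its minimum, which we call $-B(m,L)$. It is negative, since $I_m=0$ near $(1,\dots,1)$.

The minimum point lies in $\Omega_m$. Indeed, from any other point, move in the direction $-\sum_j\nabla_j$, which rescales $Y$. Then $\log F$ decreases at a positive rate, because the norm in (3) has a positive density. Meanwhile $I_m$ has derivative zero, by Lemma 2.

By (27) the minimum point is regular, so $\mathcal LG\le0$ there. By (17),
$$\alpha u_1^2+\alpha'T\le2\omega u_1+2d^2.$$
Apply Lemma 4. The first alternative in (19) gives $\alpha\le4/\sqrt N+10/N$. The second gives $2\omega u_1\le\alpha'T+56u_1^2/(\alpha'N)$, and so $\alpha\le58/(\alpha'N)$. In both cases the minimum point satisfies
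$$I_m\le N\le\frac{64}{\alpha\alpha'}.\tag{28}$$

*Step 3: iteration.* Choose an absolute $L_*\ge4$ so large that (28) gives $N\le\delta$ for $(m,L)=(1/2,L_*)$. Lemma 6 then gives $B(1/2,L_*)\le C$.

For $i\ge0$, let $m(i)=(1+2^{-i})^{-1}$, $L_i=(1+2^{-i})^2$ and $B_i=B(m(i),L_i)$. At the minimum point defining $B_i$, we have $I_{m(i)}\le64\cdot4^i$. Apply the bound from the preceding stage at that point. Since $I_m$ is nondecreasing in $m$,
$$B_0\le B(1/2,L_*)+64L_*,\qquad B_i\le B_{i-1}+64\cdot4^i(L_{i-1}-L_i)\le B_{i-1}+256\cdot2^i.$$
Hence $B_i\le C2^i$. For every $z$ and every $i\ge0$, we obtain
$$-\log F\le(1+3\cdot2^{-i})I+C2^i.$$
Choosing $2^i\asymp1+\sqrt I$ completes the proof. ∎

## 4 The extreme eigenvalues of a single sample

We return to the notation of the introduction. Since $C$ does not depend on the sample sizes, either of them can be sent to infinity. Let
$$\psi(s)=\frac1s+\frac1n\sum_j\frac{\lambda_j}{1-s\lambda_j},\qquad x_+=\min_{0<s<1/\lambda_1}\psi(s),\qquad x_-=\max_{s>1/\lambda_p}\psi(s).$$
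These are the usual edges of the Marchenko–Pastur law associated with $\Sigma$. Whenever the lower sign is used, we assume $n>p$.

Put $y_j=nx/\lambda_j$. For $\zeta=\xi+i\eta$ with $\eta>0$, consider the system
$$\frac n{|\zeta|}\pm\sum_j\frac1{|\zeta-y_j|}=1,\qquad\xi=n-p\pm\sum_j\frac{y_j}{|\zeta-y_j|}.\tag{29}$$
Let $m_0=-n$ and $t_0=(\xi-|\zeta|)/\eta$. For $j\ge1$, let $m_j=1$ and $t_j=(\xi-y_j\pm|\zeta-y_j|)/\eta$. Set
$$I_\pm(x)=\frac14\sum_{j,k=0}^pm_jm_k\log(1+t_jt_k)-\frac\eta4\sum_{j=0}^pm_jt_j+\frac{\eta^2}{16}.\tag{30}$$
This defines $I_+$ for $x<x_+$ and $I_-$ for $x>x_-$. Elsewhere, put $I_\pm=0$.

**Theorem III.** *In these ranges of $x$, the system (29) has a unique solution. For all $n$, $p$, $\Sigma$ and $x>0$,*
$$I_+\le-\log\mathbb P(l_1\le x)\le I_++C\sqrt{I_+}+C.$$
*If $n>p$, then also*
$$I_-\le-\log\mathbb P(l_p\ge x)\le I_-+C\sqrt{I_-}+C.$$

*Proof.* For the upper sign, take $S_1=S$, $\Sigma_2=\mathrm{Id}$ and $n_2\to\infty$. Write the unknown in (9) as $\zeta/n_2$. Then $n_2z_j\to y_j$ and $n_2b\to\eta/2$.

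For the lower sign, take $S_2=S$, $\Sigma_1=\mathrm{Id}$ and $n_1\to\infty$, at the level $1/x$. Write the unknown as $1-\bar\zeta/n_1$. Then $n_1(1-z_j)\to y_j$, after relabelling, and $n_1a\to\eta/2$. In this case, change the signs of all the $t_k$ and exchange the indices $0$ and $p+1$.

In both cases the probabilities converge. Locally in $\zeta$, and with all derivatives, (10) tends to (30) and (12) tends to
$$\sum_{k=0}^p\gamma_k=\eta/2,\qquad\sum_{k=0}^p\gamma_kt_k=0.$$
This system is equivalent to (29). Its Jacobian has the form found in Lemma 2. It is nonsingular, since $\sum_jy_j/|\zeta-y_j|^3\ne0$. So every solution of (29) is a limit of rescaled solutions of (9), and uniqueness follows from Lemma 2.

Let $x<x_+$, respectively $x>x_-$. Then $z\in\Omega_1$ eventually. The first, respectively second, equation in (9) keeps the rescaled solutions bounded. Suppose that they have a real limit $\xi$.

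- For the upper sign, the first equation in (9) excludes $\xi=0$ and $\xi=y_j$. Then $\Gamma_1=0$ forces $0<\xi<\min y_j$.
- For the lower sign, the Cauchy–Schwarz argument of Lemma 2 gives $t_k\to0$, so $\xi\ge\max y_j$. The second equation in (9) makes this strict.

Either way, $\sum_km_k/r_k=0$ becomes $\psi(\xi/(nx))=x$, contrary to the choice of $x$. Thus (29) has a solution, $I\to I_\pm$, and Theorem II passes to the limit.

If $x>x_+$, respectively $x<x_-$, then $I=0$ eventually. The case $x=x_\pm$ follows by continuity of the probabilities. ∎

## 5 Interpretation of the bounds

Along any sequence of models, Theorem III shows that $\mathbb P(l_1>\lambda_1)\to1$ exactly when $I_+(\lambda_1)\to\infty$. It also gives the speed: in that case $\log\mathbb P(l_1\le\lambda_1)\sim-I_+(\lambda_1)$. The same holds for the underestimation of $\lambda_p$, with $I_-(\lambda_p)$. Taking $x$ to be a critical value in Theorem II gives the type II error exponent of Roy's test of $\Sigma_1=\Sigma_2$, against alternatives of any rank.

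All three rates are homogeneous of degree two. If each population eigenvalue is repeated $k$ times and the sample sizes are multiplied by $k$, the logarithm of the probability is $-k^2I+O(k)$. For $l_1$, the rate also has a variational form, which passes easily to a limiting spectrum.

Let $\phi(v,\eta)=\sqrt{v^2+\eta^2}-v$, with $\phi(\infty,\eta)=0$. For $q>0$ and a probability measure $H$ on $[0,\infty)$, put
$$\Psi_{q,H}(x)=\sup_{\eta\ge0}\ \inf_{\xi\in\mathbb R}\Big\{\phi(\xi,\eta)+q\int\phi(\lambda^{-1}-\xi,\eta)\,dH(\lambda)-\frac{x\eta^2}2\Big\},\qquad J_{q,H}(x)=\frac14\int_x^\infty\Psi_{q,H}.$$

**Proposition 1.** *Let $H_p=p^{-1}\sum_j\delta_{\lambda_j}$. Then $I_+=n^2J_{p/n,H_p}$.*

*Suppose that $p/n\to q\in(0,\infty)$ as $n\to\infty$, that $\lambda_1$ stays bounded, and that $H_p\to H\ne\delta_0$ weakly. Then, locally uniformly in $x>0$,*
$$n^{-2}\log\mathbb P(l_1\le x)\to-J_{q,H}(x).$$
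*If also $\lambda_1\to\lambda_*=\max\operatorname{supp}H$, then $n^{-2}\log\mathbb P(l_1\le\lambda_1)\to-J_{q,H}(\lambda_*)<0$.*

*Proof.* Take first $(q,H)=(p/n,H_p)$. The expression in braces is convex in $\xi$ and concave in $\eta^2$. For $x<x_+$, the system (29) says that $\zeta/(nx)$ is a critical point, hence a saddle point.

Formula (30) is stationary in $\zeta$, by the limit of the identities in the proof of Lemma 3. Differentiating it with $\zeta/x$ frozen gives $I_+'=-n^2\Psi/4$.

For $x\ge x_+$ we have $\Psi=0$: take $\xi$ to be the minimizer of $\psi$, and use $\phi(v,\eta)\le\eta^2/(2v)$ for $v>0$. Finally, by Lemma 3, $I_+$ is a limit of convex functions of $\log x$, so it is continuous at $x_+$. This proves the formula.

Under the limiting assumptions, and for $x$ bounded away from 0, the optimization can be restricted to a fixed compact set. For $\eta$, this follows by testing $\xi=0$. For $\xi$, it follows by coercivity, since $H\ne\delta_0$. Weak convergence therefore gives locally uniform convergence of $\Psi$. Since $x_+$ stays bounded, $J$ converges too, and Theorem III applies.

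As $\eta\to0$, we have $\phi(v,\eta)/\eta^2\to1/(2v_+)$. Fatou's lemma gives
$$\liminf_{\eta\to0}\ \eta^{-2}\inf_\xi\{\cdots\}\ge\frac12\Big(\lambda_*+q\int\lambda\,dH-x\Big).$$
So $\Psi_{q,H}>0$ near $\lambda_*$, and $J_{q,H}(\lambda_*)>0$. ∎

By comparison, the first bound in (1) is never smaller than $2^{-p}$ at $x=\lambda_1$. In this setting it gives an exponent of order at most $n$, while the true exponent has order $n^2$.

## 6 A special case: identity covariance

Let $\Sigma=\mathrm{Id}$ and $p=n$. For $x<4$ the saddle point has $\xi=1/2$, and $\Psi(x)=(4-x)^2/(8x)$. Hence
$$I_+(x)=\frac{n^2}2\Big(\log\frac4x-\frac32+\frac x2-\frac{x^2}{32}\Big).$$
This agrees with the asymptotic rate found in [17]. Theorem III makes it a bound for every $n$. For instance,
$$\mathbb P(l_1\le1)\le\exp\big(-(\log2-33/64)\,n^2\big).$$

This example also shows that the error term cannot be reduced. Take $x=4-2^{4/3}n^{-2/3}s$ with $s>0$ fixed. Then $I_+\to s^3/24$, while $\mathbb P(l_1\le x)$ tends to the Tracy–Widom distribution function $F_1(-s)$ by [10]. According to [1],
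$$-\log F_1(-s)=\frac{s^3}{24}+\frac{s^{3/2}}{3\sqrt2}+O(\log s)\qquad(s\to\infty).$$
So $\sqrt I$ cannot be replaced by a function of smaller order in the first bound of Theorem III, nor therefore in Theorem II.

## 7 Conclusion

The probability that an extreme Gaussian sample eigenvalue, or Roy's largest root, falls inside the bulk is $\exp(-I-O(1+\sqrt I))$, uniformly over dimensions and covariance matrices. The upper bound $e^{-I}$ holds with no additional constant. We have not optimized $C$ or identified the second-order term for general spectra. The method rests on the exact equation (7), so it does not cover non-Gaussian data.
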